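\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\trans}{\intercal}
\newcommand{\W}{\vec{W}}
\newcommand{\U}{\vec{U}}
\newcommand{\x}{\vec{x}}
\newcommand{\hW}{\widehat{\vec{W}}}

\title{The worst-case convergence time of the multi-class logistic regression network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Gradient descent trains the multi-class logistic regression network
without a regularizer whenever the loss has a minimum. We determine
how long this can take for $N$ samples with $D$ binary features and
$C$ classes. In the worst case, both the number of steps and the
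condition number of the Hessian at the minimum are $N^{\mathcal E}$,
with $\mathcal E=D^{(1/2+o(1))(C-1)D}$. This holds uniformly for
$2\le C\le 2^{D-D/\log D}$ and $N\ge CD^5$, and the lower bound is
attained with orthogonal features. For $C=2^D$ the time is triply
exponential in $D$. The same construction extends the theorems of
H{\aa}stad and of Alon and V\~u on the weights of threshold functions
to many classes, with the sharp constant in the exponent.
\end{abstract}
\maketitle

\section{Notation and definitions}
We keep most of the notation of Rychlik \cite{R}. There are $D\ge2$
features and $C\ge2$ classes, numbered $0,\ldots,C-1$. A $C\times D$
weight matrix $\W$ with rows $\vec w_j$ sends an input $\x$ to the
probability vector
\[ \vec y=\boldsymbol\sigma(\W\x),\qquad
   y_j=\frac{e^{\vec w_j\cdot\x}}{\sum_i e^{\vec w_i\cdot\x}}. \]
A training set is a list of inputs $\x^{(n)}$, forming the columns of
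a matrix $\vec X$, with labels $\ell^{(n)}$ and their one-hot encodings
$\vec t^{(n)}$. Inputs may repeat. The loss is
$L(\W)=-\sum_n\log y^{(n)}_{\ell^{(n)}}$, and its derivatives are \cite{R}
\begin{align}
 DL(\W)\U&=\sum_n(\vec y^{(n)}-\vec t^{(n)})^\trans\U\x^{(n)},\label{eq:grad}\\
 D^2L(\W)(\U,\U)&=\sum_n\operatorname{Var}_{\vec y^{(n)}}(\U\x^{(n)}),
 \qquad \operatorname{Var}_{\vec y}(\vec a)=\min_{c\in\reals}\sum_jy_j(a_j-c)^2.
 \label{eq:hess}
\end{align}
Adding one vector to all rows of $\W$ leaves $L$ unchanged, so we work
on the subspace $Z$ of matrices with zero column sums. There the
Hessian is positive definite if $\vec X$ has rank $D$. Matrix norms are
Frobenius norms and logarithms are natural, unless marked otherwise.

Since $\operatorname{Var}_{\vec y}(\vec a)\le\|\vec a\|^2/2$, the
spectrum of the Hessian lies in $[0,\beta]$, where
$\beta=\|\vec X\|_{op}^2/2$. Hence the gradient descent map
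\[ \boldsymbol\Phi_\eta(\W)=\W-\eta\nabla L(\W), \]
which preserves $Z$, is a weak contraction (has Lipschitz constant at
most $1$) for $0\le\eta\le2/\beta$.

Suppose that $L$ has a minimum $\hW\in Z$, and let $K$ be the condition
number of the Hessian on $Z$ at $\hW$. The best asymptotic contraction
rate of $\boldsymbol\Phi_\eta$ is $(K-1)/(K+1)$. For two classes,
\cite{R} gives
\begin{equation}\label{eq:source}
 K\le K(\vec X)^2\,\frac{\max_n y_0^{(n)}y_1^{(n)}}{\min_n y_0^{(n)}y_1^{(n)}},
\end{equation}
where $K(\vec X)$ is the condition number of $\vec X$, and notes that
a bound on $\hW$ would make this effective. We ask how good an
effective bound can be. For real inputs, rescaling a feature shows
that there is no bound in terms of the sizes alone, so we consider
binary inputs.

\begin{definition}
A training set is \emph{admissible} if its inputs lie in $\{\pm1\}^D$,
the rank of $\vec X$ is $D$, and $L$ attains its minimum. Its
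\emph{convergence time} $\tau$ is the first $t$ at which gradient
descent with $\W_0=0$ and $\eta=1/\beta$ satisfies
$\|\W_t-\hW\|\le\|\hW\|/4$.
\end{definition}

\begin{theorem}[The worst case]\label{thm:main}
Let $\mathcal E$ be any one of the three numbers
\[ \frac{\max\|\hW\|}{\log N},\qquad \frac{\log\max K}{\log N},\qquad
   \frac{\log\max\tau}{\log N}, \]
where the maxima are over admissible training sets with $D$ features,
at most $C$ classes and at most $N$ samples. The following hold as
$D\to\infty$, uniformly in $C\ge2$ and $N\ge CD^5$.
\begin{enumerate}
\item If $C\le2^{D-D/\log D}$, then
 $\log\mathcal E=\left(\tfrac12+o(1)\right)(C-1)D\log D$.
\item If $C\le 2^{2^D}$, then $\log\mathcal E$ is within a factor
 $D^{O(1)}$ of $\min(C,2^D)$.
\end{enumerate}
The lower bounds are attained by training sets with $K(\vec X)=1$.
\end{theorem}

Thus two classes and $2D^5$ samples can require
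$\exp(D^{(1/2-o(1))D})$ steps. Each further class multiplies the
exponent by about $D^{D/2}$, although \textbf{no feature is added}.
With $2^D$ classes and $2^DD^5$ samples, the worst-case time is
$\exp\exp(2^{D+O(\log D)})$. Theorem~\ref{thm:lower} shows that the
delay occurs for all learning rates up to $2/\beta$, and that it affects
the predicted class of an unseen input.

\subsection{Related reading}
Nwaigwe and Rychlik \cite{NR} bound $K$ for every $C$. As in
\eqref{eq:source}, their bounds contain the fitted probabilities. For
two classes, Freund, Grigas and Mazumder \cite{FGM} bound the inverse
curvature by an exponential of the reciprocal of a degree of
non-separability. That reciprocal can grow linearly in $N$, whereas
our bound on $K$ is polynomial in $N$. The lower bounds of Ouyang and
Squires \cite{OS} cover all deterministic first-order methods, but
their dimension grows in proportion to the number of steps.

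The closest earlier results are those of H{\aa}stad \cite{H} and of
Alon and V\~u \cite{AV}, who show that a two-class linear classifier on
the cube can need integer weights of size $D^{(1/2+o(1))D}$. We use the
following theorem of \cite{AV}. If $\chi(m)$ is the largest absolute
value of an entry of the inverse of an invertible $m\times m$ matrix
with entries $0,1$, then
\begin{equation}\label{eq:AV} \chi(m)=m^{(1/2+o(1))m}. \end{equation}
Straszak and Vishnoi \cite{SV} used these matrices to force large
near-minimizers of log-sum-exp functions, and Franks and Reichenbach
\cite{FR} gave exponentially large examples with Boolean exponents.
The problem of approximating the minimizer of such a function, rather
than its minimum value, is raised in \cite{B}.
Section~\ref{sec:upper} borrows from \cite{SV} the idea of expanding a
minimizer along generators of a cone. Our use of small blocks to keep
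vectors sparse is in the spirit of Long and Servedio \cite{LS}.
To our knowledge, two things are new: compounding the full two-class
factor over exponentially many classes on one cube, and transferring
the resulting sharp bound to the Hessian and to gradient descent.

\section{An effective bound on the optimal weights}\label{sec:upper}
Fix an admissible training set with $N$ samples, and put
\[ C_*=\min(C,2^{D+2}),\qquad \Delta=(2D)^{(C_*-1)D/2},\qquad
   \rho=(CD)^{3/2}\Delta\log(NC). \]
We repeatedly use a consequence of Cramer's rule and Hadamard's
inequality. If an invertible $q\times q$ integer matrix has rows of
length at most $\sqrt{2D}$, then its cofactors and the entries of its
inverse are at most $(2D)^{q/2}$ in absolute value. We call this the
\emph{cofactor bound}.

\subsection{The cone containing the minimum}
Let $\mathcal X$ be the set of distinct training inputs. For each
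$\x\in\mathcal X$, choose a class $j(\x)$ with the largest activation
under $\hW$, and define the \emph{gaps}
\[ g_{\x,j}(\W)=(\vec w_{j(\x)}-\vec w_j)\cdot\x. \]
The matrices in $Z$ with all gaps non-negative form a polyhedral cone
containing $\hW$. It contains no line, because $\vec X$ has rank $D$.
We normalize the generator of each extreme ray so that its smallest
positive gap is $1$.

\begin{lemma}\label{lem:ray}
The entries of a normalized generator $\vec R$ are at most $\Delta$ in
absolute value.
\end{lemma}
\begin{proof}
Consider the equations $g_{\x,j}(\W)=0$ for all gaps that vanish at
$\vec R$. By extremality, their solutions are the multiples of $\vec R$,
up to a common shift of the rows. Fix two classes $i\ne i'$ and a gap with
$g_{\x_0,j_0}(\vec R)=1$.

We claim that there is a set $I$ of at most $C_*$ classes, containing
$i,i',j_0$ and all $j(\x)$, such that every solution
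$(\vec w_j)_{j\in I}$ of the equations with $j\in I$ extends to a
solution of all the equations. If $C=C_*$, take all classes. Otherwise,
let $\mathcal B_j\subseteq\reals^{\mathcal X}$ be the space of functions
$b$ for which some $\vec w$ satisfies $\vec w\cdot\x=b(\x)$ whenever
$g_{\x,j}(\vec R)=0$. By counting dimensions, the intersection of all
$\mathcal B_j$ is the intersection of at most $2^D$ of them. Add their
indices to the required classes, so that $|I|\le 2^{D+1}+3\le C_*$.
For a solution of the subsystem, $b(\x)=\vec w_{j(\x)}\cdot\x$ then lies
in every $\mathcal B_j$. This proves the claim.

After setting $\vec w_{i'}=0$, the subsystem has $q\le(C_*-1)D$
unknowns and a one-dimensional solution space. Choose $q-1$
independent equations and append $g_{\x_0,j_0}=1$. The cofactor bound
gives $|R_{il}-R_{i'l}|\le\Delta$ for every column $l$. The lemma
follows because the columns of $\vec R$ have mean zero.
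\end{proof}

\begin{proposition}\label{prop:upper}
$\|\hW\|\le\rho$.
\end{proposition}
\begin{proof}
By Carath\'eodory's theorem, $\hW$ is a non-negative combination of at
most $CD$ normalized generators. Let $\zeta\vec R$ be one of the terms.
By \eqref{eq:grad}, the equation $DL(\hW)\vec R=0$ reads
\[ \sum_n g_{\x^{(n)},\ell^{(n)}}(\vec R)
   =\sum_{n,j}y_j^{(n)}g_{\x^{(n)},j}(\vec R). \]
The right side is positive, so the left side is at least $1$.
Writing $g=g_{\x^{(n)},j}(\vec R)$, we have
$y_j^{(n)}\le\exp(-g_{\x^{(n)},j}(\hW))\le e^{-\zeta g}$.
If $\zeta\ge1$, then $ge^{-\zeta g}\le e^{-\zeta}$ both for $g=0$ and
for $g\ge1$, and so $1\le NCe^{-\zeta}$. As $NC\ge4$, we obtain
$\zeta\le\log(NC)$ in all cases. Now apply Lemma~\ref{lem:ray}.
\end{proof}

\subsection{The rate of convergence}
\begin{corollary}[An effective rate]\label{cor:upper}
Let $\Gamma=NCD^{2D+1}e^{3\rho\sqrt D}$. Then $K\le\Gamma$ and
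$\tau\le3\Gamma$.
\end{corollary}
\begin{proof}
If $\|\W\|\le2\rho$, every probability $y_j^{(n)}$ is at least
$y_*=e^{-3\rho\sqrt D}/C$. By \eqref{eq:hess},
$D^2L(\W)(\U,\U)\ge y_*\|\U\vec X\|^2$ for $\U\in Z$. The Gram matrix
of an invertible $D\times D$ submatrix of $\vec X$ has determinant at
least $1$ and trace $D^2$. Hence $\|\U\vec X\|^2\ge D^{-2D}\|\U\|^2$.
Since $\beta\le ND$, the Hessian on $Z$ has spectrum in
$[\beta/\Gamma,\beta]$ throughout the ball $\|\W-\hW\|\le\|\hW\|$.
On that ball in $Z$, the map $\boldsymbol\Phi_{1/\beta}$ therefore
contracts towards $\hW$ by the factor $1-1/\Gamma$.
\end{proof}

\section{A chain of classes on the cube}\label{sec:chain}
Class $0$ will win on most of the cube. Every other class will occupy
a small region that meets only the preceding and the following
regions. A class amplifies the activation it shares with its
predecessor and passes the result to its successor.

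By \eqref{eq:AV}, fix $m_0\ge32$ such that $\chi(m)\ge8^m$ for all
$m\ge m_0$. For the construction we assume that $D$ exceeds a large
absolute constant and that the integers $m,C,N$ satisfy
\begin{equation}\label{eq:assume}
 m_0\le m\le\frac{D}{\log^3D},\qquad 2\le C\le2^{D-200m\log D},\qquad N\ge CD^5.
\end{equation}
Put
\[ d=D-1,\quad r=6(6m+2)\lceil\log_2(2D)\rceil,\quad \nu=d-2r,\quad
   k=\lfloor\nu/m\rfloor-3. \]
Then $3r+1\le200m\log D=o(D)$, and therefore
\begin{equation}\label{eq:sizes}
 C\le2^{d-3r},\qquad km\ge D-200m\log D,\qquad \chi(m)^k\ge4^D.
\end{equation}
We identify $p\in\{0,1\}^d$ with the input
$\x=(1,(-1)^{p_1},\ldots,(-1)^{p_d})$. A matrix in $Z$ is then specified
by the affine functions $f_j(p)=(\vec w_j-\vec w_0)\cdot\x$ for
$1\le j<C$, which can be prescribed freely. We put $f_0=0$. Distances on
the cube are Hamming distances, and $\oplus$ is addition modulo $2$.

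\subsection{Placing the classes}
\begin{lemma}\label{lem:path}
There are points $c_1,\ldots,c_C,b_1,\ldots,b_{C-1}$ in $\{0,1\}^d$ such
that the smallest subcube $F_j$ containing $c_j$ and $c_{j+1}$ satisfies:
\begin{enumerate}
\item $\dim F_j\le2r+1$ and $b_j\in F_j\setminus\{c_j,c_{j+1}\}$;
\item the points $b_l$ with $l\ne j$, and $c_l$ with $l\notin\{j,j+1\}$,
 are at distance at least $6m$ from $F_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find an $r\times\nu$ matrix $P$ over $\mathbb F_2$ with the
following property. For every basis vector $e_i$ and every
$\gamma\notin\{0,e_i\}$ with at most $6m+1$ ones, $P\gamma$ has at least
$6m$ ones outside the support of $Pe_i$. For uniformly random $P$, the
vectors $P\gamma$ and $Pe_i$ are independent and uniform. The number $Y$
of such ones is thus binomial with parameters $r$ and $1/4$, and
\[ \Pr(Y<6m)\le2^{6m}\,\mathbb E\,2^{-Y}=2^{6m}(7/8)^r<D^{-(6m+2)}, \]
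because $(7/8)^6<1/2$. There are at most $D^{6m+2}$ pairs $(i,\gamma)$,
so $P$ exists.

Let $\gamma_1,\ldots,\gamma_C\in\mathbb F_2^\nu$ be distinct, with
consecutive terms differing in one coordinate (a Gray code). Set
\[ c_j=(\gamma_j,P\gamma_j,P\gamma_j),\qquad
   b_j=(\gamma_j,P\gamma_{j+1},P\gamma_j). \]
The property of $P$ implies that its columns are non-zero, and (1)
follows.

Write $\gamma_{j+1}=\gamma_j\oplus e_i$. For each point in (2) there is
an index $l'\notin\{j,j+1\}$ such that the first block of the point is
within distance $1$ of $\gamma_{l'}$ and another block equals
$P\gamma_{l'}$. Let $\gamma=\gamma_{l'}\oplus\gamma_j\notin\{0,e_i\}$.
If $\gamma$ has at least $6m+2$ ones, the first block differs from
$\gamma_j$ in at least $6m$ places other than $i$. Otherwise the block
$P\gamma_{l'}$ differs from $P\gamma_j$ in at least $6m$ places outside
the support of $Pe_i$. In both cases these coordinates are constant on
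$F_j$.
\end{proof}

Call a point \emph{far} from $F_j$ if its distance from $F_j$ is at
least $3m+6$. Every point within distance $2m+2$ of $b_l$ is far from all
$F_j$ with $j\ne l$.

\subsection{A single class}
For class $j$ we use the local coordinates $z=p\oplus b_j$. Call
$z\in\{0,1\}^d$ \emph{sparse} if it has at most $2m+2$ ones. Dot products
are taken over $\reals$.

\begin{lemma}\label{lem:gadget}
There is a number $\mu\ge\chi(m)^k$, and for each $1\le j<C$ there are
$\vec v_j,\vec u_j\in[-\mu,\mu]^d$, with the following properties.
\begin{enumerate}
\item The span of $\vec v_j,\vec u_j$ is the orthogonal complement of a
 set $\mathcal S_j$ of $d-2$ sparse vectors.
\item The pair $(\vec v_j\cdot z,\vec u_j\cdot z)$ equals $(1,0)$ at
 $p=c_j$ and $(0,\mu)$ at $p=c_{j+1}$. For $1\le i\le32$, it equals
 $(-i\mu,\mu)$ at some sparse vector $z_j^{(i)}$.
\item If $p$ is far from $F_j$ and $\theta\ge2$, then
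 $(\vec v_j+\theta\vec u_j)\cdot z\le-\theta\mu$.
\item The sum of the coordinates of $\vec u_j$ is $-(1-o(1))\mu D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $J$ of coordinates that vary on $F_j$ is the disjoint union of
the non-empty supports $J'$ of $c_j\oplus b_j$ and $J''$ of
$c_{j+1}\oplus b_j$. Call one coordinate of $J'$ the \emph{entry}. Call
one coordinate of $J''$ and $m$ coordinates outside $J$ the
\emph{units}. The remaining coordinates are \emph{null} if they lie in
$J$, and \emph{ordinary} otherwise. There are at least
$\nu-1-m\ge km+34$ ordinary coordinates.

We impose equations on an unknown $\boldsymbol\omega\in\reals^d$. Let
$\vec M$ be an $m\times m$ matrix with entries $0,1$ and
$|(\vec M^{-1})_{i_0i_1}|=\chi(m)$. On $k$ disjoint blocks of $m$
ordinary coordinates, require
\[ \vec M\boldsymbol\omega^{(l)}+\omega^{(l-1)}_{i_0}e_{i_1}=0,
   \qquad l=1,\ldots,k, \]
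where $\omega^{(0)}_{i_0}$ means the entry coordinate. Setting the entry
to $1$ determines the blocks. Let $\mu\ge\chi(m)^k$ be the largest
absolute value in them. It does not depend on $j$.

Require one further ordinary coordinate to sum to zero with a
coordinate of absolute value $\mu$. Now some ordinary coordinate has
the value $+\mu$. Set aside one unused ordinary coordinate, the
\emph{spare}. Require each of the other unused ordinary coordinates,
the \emph{rulers}, to sum to zero with the coordinate of value $+\mu$.
There are at least $32$ rulers, each of value $-\mu$. Let $\vec v_j$ be
this solution, extended by $0$ on the units, the null coordinates and
the spare. Let $\vec u_j$ equal $\mu$ on the units, $-\mu$ on all
ordinary coordinates, and $0$ elsewhere.

Each equation so far says that a sum of at most $m+1$ distinct
coordinates vanishes. Add to this sum as many distinct units as it has
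ordinary coordinates. Also require each null coordinate to vanish, and
each unit to sum to zero with the spare. We now have one equation for
each coordinate except the entry and the spare. Their coefficient
vectors are sparse, and they form $\mathcal S_j$.

Both $\vec v_j$ and $\vec u_j$ are solutions. In any solution the units
are equal, so subtracting a multiple of $\vec u_j$ makes the units and
the spare vanish. What remains satisfies the original equations and is
a multiple of $\vec v_j$. This proves (1).

The values at $c_j$ and $c_{j+1}$ in (2) are the sums over $J'$ and
$J''$. For $z_j^{(i)}$, take the indicator of $i$ rulers and $i+1$ units.
In (3), $z$ has at least $2m+6$ ordinary ones, so
\[ (\vec v_j+\theta\vec u_j)\cdot z
   \le1+(m+1)\theta\mu-(2m+6)(\theta-1)\mu\le-\theta\mu. \]
Finally, (4) holds because all but $o(D)$ coordinates are ordinary.
\end{proof}

\subsection{All classes together}
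Put
\[ a=\lceil\sqrt N\rceil,\qquad s_j=(2\mu)^{j-1}\log a,\qquad A=\mu s_{C-1}. \]
By \eqref{eq:sizes}, $A\ge\frac12 4^D\log N$. We use this below to absorb
factors polynomial in $A,C,D,N$ into $e^{A/4}$. Define a line
$\W(\theta)=\vec V+\theta\U$ in $Z$ by
\begin{equation}\label{eq:line}
 f_j(p)=\begin{cases}
  s_j(\vec v_j+2\vec u_j)\cdot(p\oplus b_j),&1\le j<C-1,\\
  s_j(\vec v_j+\theta\vec u_j)\cdot(p\oplus b_j),&j=C-1.
 \end{cases}
\end{equation}
Write $p_i=b_{C-1}\oplus z^{(i)}_{C-1}$. By Lemma~\ref{lem:gadget}(2), on
this line
\begin{equation}\label{eq:values}
 f_1(c_1)=\log a,\qquad f_{j-1}(c_j)=f_j(c_j)=s_j\ \ (2\le j<C),\qquad
 f_{C-1}(p_i)=(\theta-i)A.
\end{equation}

We also need the sizes of $\U$ and $\vec V$. Each local coordinate has
the form $(1\pm x_i)/2$. Hence the matrix in $Z$ with a single non-zero
function $f_j=\boldsymbol\omega\cdot z$ has norm
\[ \xi\Bigl(\bigl(\textstyle\sum_i\omega_i\bigr)^2+\sum_i\omega_i^2\Bigr)^{1/2}
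   \le\xi D\max_i|\omega_i|,\qquad \xi=\tfrac12\sqrt{1-1/C}. \]
Lemma~\ref{lem:gadget}(4) gives $\|\U\|\ge(1-o(1))\xi DA$. The triangle
inequality gives
$\|\vec V\|\le\xi D(A+3\mu\sum_{j<C-1}s_j)\le\xi DA(1+2/\mu)$. Thus
\begin{equation}\label{eq:norms}
 \|\U\|\ge A,\qquad \|\vec V\|\le\tfrac32\|\U\|.
\end{equation}

\section{The training set, its minimum and the Hessian}\label{sec:data}
\subsection{The samples}
The samples come in \emph{groups}, each with a common input.
\begin{itemize}
\item \emph{Ties.} For $1\le j<C$, take the inputs $b_j\oplus z$ with
 $z\in\mathcal S_j\cup\{0\}$. If $j<C-1$, take also $b_j\oplus z_j^{(2)}$.
 Each gets one label $0$ and one label $j$.
\item \emph{Links.} The input $c_1$ gets one label $0$ and $a$ labels
 $1$. For $2\le j<C$, the input $c_j$ gets one label $j-1$ and one
 label $j$.
\item \emph{Brackets.} The input $p_2$ gets the label $C-1$, and $p_{32}$
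 gets the label $0$.
\item \emph{Padding.} Single samples with label $0$, far from every
 $F_j$, are added as in the next lemma.
\end{itemize}

\begin{lemma}\label{lem:pad}
The padding can be chosen so that there are at most $N$ samples and
$\vec X\vec X^\trans$ is a positive multiple of the identity.
\end{lemma}
\begin{proof}
Choose $l$ with $D^2\le2^l<2D^2$. Let $p$ be the input of a sample of
the first three kinds, and let $B$ be a uniformly random $d\times l$
matrix over $\mathbb F_2$. With probability at least $1/2$, the rows of
$B$ are distinct and non-zero. In that case, orthogonality of characters
shows that the inputs $p\oplus B\gamma$, $\gamma\in\mathbb F_2^l$,
satisfy $\sum\x\x^\trans=2^l\vec I$.

For $\gamma\ne0$ the point $p\oplus B\gamma$ is uniform. By
\eqref{eq:sizes}, the probability that one of these points fails to be
far from some $F_j$ is at most
\[ 2D^2\cdot C\,2^{2r+1}D^{3m+6}\,2^{-d}\le4D^{3m+8}2^{-r}<1/2. \]
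So some $B$ has both properties. Add its points with $\gamma\ne0$ as
padding, and do this for every sample of the first three kinds. The
total is at most $2D^2(2CD+a)\le N$.
\end{proof}

\subsection{Matrices with almost minimal loss}
A group of size $n$ with label frequencies $\vec t$ contributes to $L$
the amount $n$ times the sum of the entropy of $\vec t$ and the
Kullback--Leibler divergence $\mathrm{KL}(\vec t\,\|\,\vec y)\ge0$. Let
$L_0$ be the total of the entropy terms, and put $\delta=N^{-CD}$.

\begin{lemma}\label{lem:rigid}
The training set is admissible, and $L(\hW)\le L_0+\delta/2$. Every
$\W\in Z$ with $L(\W)\le L_0+\delta$ is within distance $1/D$ of some
$\W(\theta)$.
\end{lemma}
\begin{proof}
Consider a group at $\W(3)$. By Lemma~\ref{lem:gadget}(1),(2) and
\eqref{eq:values}, the classes among its labels have probabilities
proportional to their frequencies. Every other class has activation at
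least $\mu\log a$ below the largest. For class $0$ at the links with
$j\ge2$, and for classes $0$ and $C-1$ at the brackets, this follows
from \eqref{eq:values}. In the remaining cases the input is far from the
subcube of the class, and Lemma~\ref{lem:gadget}(3) applies. Each
divergence is therefore at most $Ca^{-\mu}$. Since $\mu\ge4^D$ and
$C\le2^D$,
\[ L(\W(3))-L_0\le NCa^{-\mu}\le N^{2-\mu/2}\le\delta/2. \]

To each tie and link attach the linear functional of $\W$ given by the
difference of the activations of its two classes. Together with
$f_{C-1}(p_2)$, these are $q=(C-1)D$ functionals. They are
\textbf{linearly independent} on $Z$. Indeed, suppose that all vanish.
The ties give $f_j=(s\vec v_j+s'\vec u_j)\cdot z$ for some $s,s'$. If
$f_{j-1}=0$, the link at $c_j$ gives $s=0$, and then the value at
$z_j^{(2)}$ gives $s'=0$. Induction from $f_0=0$ shows that all $f_j$
vanish.

Now let $L(\W)\le L_0+\delta$. By Pinsker's inequality,
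$|y_j-t_j|\le\sqrt\delta$ in every group. Non-zero frequencies are at
least $1/N$, so for them $|\log(y_j/t_j)|\le2N\sqrt\delta$. The
functional of each tie and link thus differs from its constant value on
the line by at most $4N\sqrt\delta$. Choose $\theta$ so that $\W$ and
$\W(\theta)$ have the same value of $f_{C-1}(p_2)$. Apply the cofactor
bound to the unknowns $\vec w_j-\vec w_0$ and project orthogonally onto
$Z$. Since $N\ge D^5$, this gives
\[ \|\W-\W(\theta)\|\le4q^{3/2}(2D)^{q/2}N^{1-CD/2}\le1/D. \]

A perturbation of norm at most $1/D$ changes each $f_j(p)$ by at most
$1$. As $\W$ classifies both brackets correctly, \eqref{eq:values} gives
$1\le\theta\le33$. The sublevel set $\{L\le L_0+\delta\}$ in $Z$ is
therefore non-empty and compact, and the minimum exists. The rank
condition follows from Lemma~\ref{lem:pad}.
\end{proof}

\subsection{The critical point and the second derivative}
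Write $\hW=\W(\hat\theta)+\vec E$ with $\|\vec E\|\le1/D$, and put
$\W'=\W(3)+\vec E$.

\begin{proposition}\label{prop:flat}
We have $16<\hat\theta<18$, $K\ge e^A$, and
$L(\W')-L(\hW)\le e^{-3A/4}$.
\end{proposition}
\begin{proof}
The convex function $\psi(\theta)=L(\W(\theta)+\vec E)$ is minimized at
$\hat\theta$. Only $f_{C-1}$ depends on $\theta$. Let $h_n$ be its slope
at the $n$-th input, and let $\varepsilon_n=y^{(n)}_{C-1}-t^{(n)}_{C-1}$.
By \eqref{eq:grad} and \eqref{eq:hess},
\[ \psi'=\sum_nh_n\varepsilon_n,\qquad \psi''\le\sum_nh_n^2|\varepsilon_n|. \]
We have $h_n=0$ at $c_{C-1}$ and at the ties of class $C-1$, and $h_n=A$
at both brackets. All other inputs are far from $F_{C-1}$, do not carry
the label $C-1$, and have $|h_n|\le AD$.

Let $3\le\theta\le18$. At the inputs far from $F_{C-1}$,
Lemma~\ref{lem:gadget}(3) gives $|\varepsilon_n|\le e^{1-\theta A}$. At
the brackets, $f_j\le0$ for $j<C-1$, and $f_{C-1}$ is within $1$ of its
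value in \eqref{eq:values}. Consequently
\[ \frac{-\varepsilon_n}{e^{-(\theta-2)A}}\ \text{ at }p_2
   \qquad\text{and}\qquad
   \frac{\varepsilon_n}{e^{-(32-\theta)A}}\ \text{ at }p_{32} \]
both lie in $[1/(3C),3C]$. It follows that both $-\psi'(16)$ and
$\psi'(18)$ are at least
\[ A\left(\frac{e^{-14A}}{3C}-3CND\,e^{-16A}\right)>0, \]
which locates $\hat\theta$.

At $\hat\theta$, every sample with $h_n\ne0$ has
$|\varepsilon_n|\le3Ce^{-14A}$. By \eqref{eq:norms}, the smallest
eigenvalue of the Hessian on $Z$ is at most
\[ \psi''(\hat\theta)/\|\U\|^2\le3CND^2e^{-14A}\le e^{-A}. \]
For the largest eigenvalue, take a tie input $\x$, where
$|y_0-1/2|\le\sqrt\delta$. The projection of $e_0\x^\trans/\sqrt D$ onto
$Z$ has norm at most $1$, and the form \eqref{eq:hess} on it is at least
$Dy_0(1-y_0)\ge1$. Hence $K\ge e^A$.

Finally, convexity gives
$\psi(3)-\psi(\hat\theta)\le15|\psi'(3)|\le45CNDAe^{-A}\le e^{-3A/4}$.
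\end{proof}

\section{A lower bound on the convergence time of Gradient Descent}
The matrix $\W'$ is almost a fixed point of gradient descent, and it is
much closer to the origin than to $\hW$. A weak contraction therefore
keeps the iterates away from $\hW$ for a long time.

\begin{theorem}[Slow convergence and regularization]\label{thm:lower}
Let $D$ be large, assume \eqref{eq:assume}, and put
$\kappa=\frac18\chi(m)^{(C-1)k}$. The training set of
Section~\ref{sec:data} is admissible, has at most $N$ samples and has
$K(\vec X)=1$. Moreover:
\begin{enumerate}
\item $\|\hW\|\ge\kappa\log N$ and $K\ge N^\kappa$.
\item Start gradient descent at any $\W_0\in Z$ with
 $\|\W_0\|\le\kappa\log N$, and use any sequence of learning rates in
 $[0,2/\beta]$. Then $\|\W_t-\hW\|>\|\hW\|/4$ for all $t\le N^\kappa$.
\item For $\alpha\ge N^{-\kappa}$, the minimizer $\hW_\alpha$ of
 $L(\W)+\frac\alpha2\|\W\|^2$ satisfies $\|\hW_\alpha-\hW\|>\|\hW\|/4$.
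\item Let $\W_0=0$ and $\eta=1/\beta$. There is a binary input outside
 the training set which $\hW$ assigns to class $C-1$, and which every
 $\W_t$ with $N^{3CD}\le t\le N^\kappa$ assigns to class $0$. In both
 cases the predicted probability is at least $0.99$.
\end{enumerate}
\end{theorem}
\begin{proof}
The opening assertions are Lemmas~\ref{lem:pad} and~\ref{lem:rigid}.
We have $A\ge\mu^{C-1}\log a\ge4\kappa\log N$, so $N^\kappa\le e^{A/4}$.
By \eqref{eq:norms} and Proposition~\ref{prop:flat},
\[ \|\W'\|\le5\|\U\|,\qquad 14\|\U\|\le\|\hW\|\le20\|\U\|,\qquad
   \|\hW-\W'\|\ge13\|\U\|. \]
Together with $K\ge e^A$, this proves (1). It also shows that every
point of the ball $\Omega=\{\W:\|\W-\W'\|\le7\|\U\|\}$ is at distance at
least $6\|\U\|>\|\hW\|/4$ from $\hW$.

(2) Since $\nabla L$ is $\beta$-Lipschitz,
$\|\nabla L(\W')\|^2\le2\beta(L(\W')-L(\hW))$. As $\beta\ge D/2\ge8$,
each $\boldsymbol\Phi_\eta$ with $0\le\eta\le2/\beta$ moves $\W'$ by at
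most $e^{-3A/8}$. These maps are weak contractions, so for $t\le e^{A/4}$
\[ \|\W_t-\W'\|\le\|\W_0-\W'\|+te^{-3A/8}\le6\|\U\|+1. \]
Thus $\W_t\in\Omega$.

(3) The regularized loss is $\alpha$-strongly convex. Comparing its
values at $\W'$ and at $\hW_\alpha$ gives
\[ \tfrac\alpha2\|\hW_\alpha-\W'\|^2\le e^{-3A/4}+\tfrac\alpha2\|\W'\|^2. \]
For $\alpha\ge e^{-A/4}$ this implies $\hW_\alpha\in\Omega$.

(4) Take the input $p_{12}$. It is not far from $F_{C-1}$, the slope of
$f_{C-1}$ in $\theta$ is non-zero there, and it is not a bracket. Hence
it is not a training input. At $\hW$ we have $f_{C-1}(p_{12})\ge4A-1$,
while all other $f_j(p_{12})\le0$. This gives the prediction of $\hW$.

For a convex function with $\beta$-Lipschitz gradient and $\eta=1/\beta$,
the iterates satisfy $L(\W_t)-L(\hW)\le\beta\|\W_0-\hW\|^2/(2t)$
\cite[Theorem 3.1]{BT}. Here $\beta\le N/2$, and $\|\hW\|\le N^{CD/2}$ by
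Proposition~\ref{prop:upper}. So $L(\W_t)\le L_0+\delta$ for
$t\ge N^{3CD}$, and Lemma~\ref{lem:rigid} puts $\W_t$ within $1/D$ of
some $\W(\theta)$. Since $\W_t\in\Omega$, we have $\theta\le11$.
Therefore $f_{C-1}(p_{12})\le1-A$, and $f_j(p_{12})\le1-2\mu\log a$ for
$0<j<C-1$. This gives the prediction of $\W_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds of Proposition~\ref{prop:upper} and Corollary~\ref{cor:upper}
increase with $C$ and $N$. Since $C,D\le N$, they give
\[ \log\mathcal E\le\tfrac12(C_*-1)D\log(2D)+O(\log(CD)), \]
which implies both upper bounds.

Theorem~\ref{thm:lower} gives $\mathcal E\ge\kappa$ whenever
\eqref{eq:assume} holds. For (1), take $m=\lfloor D/\log^3D\rfloor$. Then
\eqref{eq:assume} holds, and \eqref{eq:AV} and \eqref{eq:sizes} give
$\log\kappa=(\frac12+o(1))(C-1)D\log D$. For (2), take $m=m_0$ and use
only $C'=\min(C,\lfloor2^DD^{-200m_0}\rfloor)$ classes. By
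\eqref{eq:sizes}, $\log\kappa\ge(C'-1)D\log4-\log8\ge C'$.
\end{proof}

\begin{remark}
The slow convergence concerns the weights and the predictions. The
training loss is within $N^{-CD}$ of its minimum after $N^{3CD}$ steps.
We claim no lower bound for methods that take steps longer than
$2/\beta$, such as the Barzilai--Borwein rule used in the implementation
accompanying \cite{R}.
\end{remark}

\appendix
\section{Integer weights of multi-class linear classifiers}
A matrix $\W$ \emph{realizes} a map $G:\{\pm1\}^D\to\{0,\ldots,C-1\}$ if,
for every $\x$, the unique largest coordinate of $\W\x$ has index
$G(\x)$. Let $w(C,D)$ be the least number such that every realizable map
has an integer realization with entries at most $w(C,D)$ in absolute
value. For $C=2$, the formula below is the classical result of
\cite{H,AV}.

\begin{theorem}[Weights for many classes]
Uniformly for $2\le C\le2^{D-D/\log D}$,
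\[ w(C,D)=D^{(1/2+o(1))(C-1)D}. \]
Moreover, there are realizable maps with at most $2^D$ classes for which
every integer realization has a weight with at least $2^D/D^{O(1)}$
binary digits.
\end{theorem}
\begin{proof}
Let $q=(C-1)D$. For realizable $G$, the conditions $\vec w_0=0$ and
$(\vec w_{G(\x)}-\vec w_j)\cdot\x\ge1$ for $j\ne G(\x)$ define a
non-empty polyhedron without lines. Multiply a vertex by the absolute
value of the determinant of $q$ equations defining it. The cofactor
bound shows that the result is an integer realization with entries at
most $q(2D)^{q/2}$.

For the lower bound, assume \eqref{eq:assume} with $N=CD^5$. Let
$\lambda_1,\ldots,\lambda_q$ be the independent functionals in the proof
of Lemma~\ref{lem:rigid}, with $\lambda_1=f_1(c_1)$. Each is the
difference of two activations at one input. At $\W(2)$ these two
activations exceed all others at that input, $\lambda_1=\log a$, and
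$\lambda_i=0$ for $i\ge2$. Expand the functional
$\varphi=-f_{C-1}(p_{32})$ as $\sum_i\zeta_i\lambda_i$. Evaluation at
$\W(2)$ gives $\zeta_1=30A/\log a\ge30\mu^{C-1}$. By changing signs of the
$\lambda_i$ with $i\ge2$, we may assume that all $\zeta_i\ge0$.

Perturb $\W(2)$ slightly, so that all $\lambda_i$ become positive and no
two activations agree anywhere on $\{\pm1\}^D$. The perturbed matrix
realizes a map $G$. At the input of $\lambda_i$, this map selects the
class that appears in $\lambda_i$ with a plus sign. Every integer
realization of $G$ therefore has all $\lambda_i\ge1$, and hence
$\varphi\ge30\mu^{C-1}$. One of its entries has absolute value at least
$15\mu^{C-1}/D\ge\kappa/D$. The two choices of $m$ in the proof of
Theorem~\ref{thm:main} give the two assertions.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} N. Alon and V. H. V\~u, \emph{Anti-Hadamard matrices, coin
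weighing, threshold gates, and indecomposable hypergraphs}, J. Combin.
Theory Ser. A 79 (1997), 133--160.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative
shrinkage-thresholding algorithm for linear inverse problems}, SIAM J.
Imaging Sci. 2 (2009), 183--202.
\bibitem{B} P. B\"urgisser, M. L. Do\u{g}an, V. Makam, M. Walter and
A. Wigderson, \emph{Complexity of robust orbit problems for torus actions
and the abc-conjecture}, arXiv:2405.15368.
\bibitem{FR} C. Franks and P. Reichenbach, \emph{Barriers for recent
methods in geodesic optimization}, arXiv:2102.06652.
\bibitem{FGM} R. M. Freund, P. Grigas and R. Mazumder, \emph{Condition
number analysis of logistic regression, and its implications for standard
first-order solution methods}, arXiv:1810.08727.
\bibitem{H} J. H{\aa}stad, \emph{On the size of weights for threshold
gates}, SIAM J. Discrete Math. 7 (1994), 484--492.
\bibitem{LS} P. M. Long and R. A. Servedio, \emph{On the weight of
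halfspaces over Hamming balls}, SIAM J. Discrete Math. 28 (2014).
\bibitem{NR} D. Nwaigwe and M. Rychlik, \emph{On the existence of the
maximum likelihood estimate and convergence rate under gradient descent
for multi-class logistic regression}, arXiv:2012.04576.
\bibitem{OS} Y. Ouyang and T. Squires, \emph{Some worst-case datasets of
deterministic first-order methods for solving binary logistic regression},
arXiv:1908.04091.
\bibitem{R} M. Rychlik, \emph{A proof of convergence of multi-class
logistic regression network}, arXiv:1903.12600.
\bibitem{SV} D. Straszak and N. K. Vishnoi, \emph{Maximum entropy
distributions: bit complexity and stability}, arXiv:1711.02036.
\end{thebibliography}
\end{document}
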